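# Constraint-Induced Reversal of Collective Decisions: A Geometric Phase in Nonlinear Opinion Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many agents must cooperate to reverse a collective decision if they can only change their own constraints slowly and then restore them. The setting is nonlinear opinion dynamics with rank-one projection constraints on a connected undirected graph, with at least three options, no inputs, and an initially shared constraint. We consider loops of constraints along which the leading eigenvalue of the effective graph stays simple. The effective centrality vector returns from such a loop with a sign. We prove that, for slow traversal and attention just above the decision threshold, this sign determines whether the decision is kept or reversed. The smallest coalition that can produce a negative sign is a strict majority on complete graphs, and has bounded size on graphs of bounded degree and treewidth. Our main result is that on the $D$-dimensional periodic lattice of side $L$ its size has order exactly $L^{D-2}(\log L)^{4/D}$, for every fixed $D\ge3$. For $D=2$ its order lies between $(\log L)^3/\log\log L$ and $(\log L)^4$.

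## I. Introduction

The constraints on a decision maker are rarely permanent. A robot can be reconfigured for one mission and restored afterwards, and a person can revise a belief system and later return to it. Once every constraint is back in place, one might expect the group to recover its earlier decision. In this paper we show that it can settle on the opposite decision, and we study how many agents must take part.

In Nonlinear Opinion Dynamics (NOD) [1], two opposite decisions emerge from neutrality in a pitchfork bifurcation. Thota and Bizyaeva [2] added agent-specific projection constraints to this model. They showed that rank-one constraints induce an effective weighted graph. Its leading eigenvector, the effective centrality, determines how inputs select a decision. They computed this vector for stars and approximated it for regular graphs with one heterogeneous agent. Their constraints are fixed in time, so the sign of the eigenvector is a convention. Along a loop of constraints, a change of this sign becomes observable.

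Known ways of changing a NOD decision include distributed inputs [3] and switching the signs of edges [4]. In [4], the effect of one instantaneous switch is predicted by a centrality-weighted comparison of the switched agents with the others. Small controlling coalitions have also been studied for majority voting [5]. The sign change of a real eigenvector around a loop is the geometric phase of Herzberg and Longuet-Higgins [6] and Berry [7]. The eigenvalue crossings behind it are used in quantum control [8], and a phase of this kind was recently found for a family of metric graphs [9]. We know of no earlier estimate of how many nodes of a network must act to produce it.

We make three contributions, all concerning loops that keep the leading eigenvalue simple. First, we prove that the geometric phase decides the outcome of slow loops in the nonlinear dynamics near threshold. Second, we give spectral criteria for reversal and apply them to stars, rings, complete graphs, trees, and graphs of bounded treewidth. Third, we find the size of the smallest reversing coalition on periodic lattices of dimension at least three, up to a constant factor. Our construction uses sparse absorbing obstacles [10] and an Agmon estimate [11]. The matching lower bound combines Moser's logarithmic test function [12] with a new estimate showing that the negative part of a signed heat kernel grows sublinearly in time.

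Section II collects notation and standard facts. Section III contains the model, the results and their proofs. Section IV works through an example, and Section V concludes.

## II. Notation and Preliminaries

Let $\mathcal G$ be a simple, connected, undirected graph on a set $\mathcal V$ of $n\ge2$ nodes. Its adjacency matrix $A$ has eigenvalues $\lambda_1>\lambda_2\ge\cdots$ and a positive unit leading eigenvector $\mathbf v$. For $U\subseteq\mathcal V$, let $\lambda(U)$ be the largest eigenvalue of the principal submatrix $A_U$, with $\lambda(\emptyset)=-\infty$. A *top component* of $U$ is a connected component attaining $\lambda(U)$. The norm $\|\cdot\|$ is Euclidean. Absolute values, inequalities, and the decomposition $X=X^+-X^-$ into positive and negative parts are entrywise. The symbol $\preceq$ denotes the semidefinite order.

By the Perron–Frobenius theorem, a symmetric nonnegative irreducible matrix has a simple leading eigenvalue with a positive eigenvector. This eigenvalue strictly decreases when nodes are deleted or weights are reduced towards zero. Negating all weights between $U$ and its complement preserves the spectrum and negates the eigenvectors on $U$. We also use the Helly property of tree decompositions: in a graph of treewidth $w$, any family of pairwise intersecting connected node sets is met by a set of at most $w+1$ nodes [13].

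The periodic lattice $\mathbb T_L^D$ is the nearest-neighbor graph on $(\mathbb Z/L\mathbb Z)^D$, where $D\ge2$ is fixed and $L$ is large. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $D$. We write $|x|$ for the graph distance from $x$ to $0$, and $\varrho(x,y)$ for the Euclidean distance on the torus. Set $\Lambda=\log L$ if $D=2$ and $\Lambda=1$ otherwise. Define
$$\mathcal E(g)=g^T(2DI-A)g=\sum_{\text{edges }xy}(g_x-g_y)^2,\qquad H_t=e^{t(A-2DI)}.$$
The symmetric stochastic matrix $H_t$ is the kernel of the continuous-time random walk. It satisfies the following standard estimates.

**Lemma II.1** (see [14]). *For $1\le t\le L^2$, we have $H_t(x,y)\lesssim t^{-D/2}$. For each $R>0$ there is $c_R>0$ such that, in the same range of $t$, $H_t(x,y)\ge c_Rt^{-D/2}$ whenever $\varrho(x,y)\le R\sqrt t$. For all $t\ge0$,*
$$\sum_yH_t(x,y)\varrho(z,y)^2\le\varrho(z,x)^2+2Dt.\tag{1}$$

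We also need a Poincaré inequality and an isoperimetric inequality, both of a familiar kind.

**Lemma II.2.** *(i) If $g$ vanishes at some node of a cube $\square$ of side $s\le L/2$, then $\sum_{x\in\square}g_x^2\lesssim\Lambda s^D\mathcal E_\square(g)$, where $\mathcal E_\square$ counts only edges inside $\square$.*

*(ii) If $1\le\tau^{D/2}\le|\Omega|\le n/2$, then $\sum_{x\in\Omega,\,y\notin\Omega}H_\tau(x,y)\gtrsim\sqrt\tau\,|\Omega|^{1-1/D}$.*

*Proof.* (i) The unit cosine eigenvectors of the cube's Laplacian, indexed by $m\in\{0,\dots,s-1\}^D$, have entries $O(s^{-D/2})$ and eigenvalues at least $4\|m\|^2/s^2$. By Cauchy–Schwarz,
$$(g_x-g_y)^2\lesssim s^{2-D}\sum_{m\ne0}\|m\|^{-2}\,\mathcal E_\square(g)\lesssim\Lambda\,\mathcal E_\square(g).$$
Take $g_y=0$ and sum over $x$.

(ii) Let $w(z)$ count the $x\in\Omega$ with $x+z\notin\Omega$. The sum to be bounded is $\Phi=\sum_zH_\tau(0,z)w(z)$. Averaging $w(z)\le w(z')+w(z-z')$ over $|z'|\le\sqrt\tau$ and using Lemma II.1 gives $w(z)\lesssim\Phi$ for $|z|\le\sqrt\tau$. Subadditivity then gives $w(z)\lesssim\Phi(1+|z|/\sqrt\tau)$ for all $z$. Averaging over a cube with at least $2|\Omega|$ nodes shows that some $z$ with $|z|\lesssim|\Omega|^{1/D}$ has $w(z)\ge|\Omega|/2$. ∎

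## III. Projection-Constrained NOD with Cyclic Constraints

Each agent $i$ has a unit constraint vector $\mathbf p_i\in\mathbb R^{N_{\rm o}}$ and an opinion $\mathbf Z_i=y_i\mathbf p_i$. Throughout, there are $N_{\rm o}\ge3$ options. Without inputs, the reduced dynamics of [2, Prop. III.2] are
$$\dot y_i=-dy_i+\mathbf p_i^TS\Big(u\Big(\alpha y_i\mathbf p_i+\gamma\sum_kA_{ik}y_k\mathbf p_k\Big)\Big),\tag{2}$$
with $d,\alpha,\gamma>0$ and attention $u>0$. The function $S$ acts entrywise. It is odd, bounded and $C^2$, with $S'(0)=1$ and $\operatorname{sign}S''(z)=-\operatorname{sign}z$. The Jacobian at the origin is $(u\alpha-d)I+u\gamma M$, where
$$M_{ik}=(\mathbf p_i^T\mathbf p_k)A_{ik}$$
is the effective adjacency matrix.

We let the $\mathbf p_i$ in (2) depend on time. With $P_i=\mathbf p_i\mathbf p_i^T$, this adds the term $\dot P_i\mathbf Z_i$ to the full model of [2]. That term carries the opinion along with its constraint and does not change its magnitude.

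Fix a unit vector $\mathbf p$, and put $u^*=d/(\alpha+\gamma\lambda_1)$. The starting point is the usual bistability of a homogeneous group.

**Proposition III.1** (Homogeneous Decisions). *Let $\mathbf p_i=\mathbf p$ for all $i$, and let $u>u^*$. Then (2) has an equilibrium $\mathbf y^*>0$ that attracts every positive state, and $-\mathbf y^*$ attracts every negative state.*

*Proof.* The system is $\dot{\mathbf y}=-d\mathbf y+\bar S(u(\alpha I+\gamma A)\mathbf y)$, where $\bar S(s)=\mathbf p^TS(s\mathbf p)$. This function is odd, bounded, increasing, and strictly concave for $s>0$, with $\bar S'(0)=1$. The system is cooperative, and its vector field at $c\mathbf v$ is positive for small $c>0$ and negative for large $c$. Hence every positive solution lies between two solutions that converge monotonically to positive equilibria [15, Ch. 3].

Suppose two positive equilibria satisfy $c=\max_iy_i'/y_i>1$. At a maximizing index, strict concavity gives $dy_i'<cdy_i$, a contradiction. So the positive equilibrium is unique. Oddness gives the second claim. ∎

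We write $\mathbf Z^*=(y_i^*\mathbf p)_{i\in\mathcal V}$ for the resulting decision.

### A. Geometric phase of a constraint loop

Let $\mathcal C\subseteq\mathcal V$ be a coalition and let $\mathcal R=\mathcal V\setminus\mathcal C$. A *loop* of $\mathcal C$ is a family of continuous, piecewise $C^1$ unit vectors $\mathbf p_i(s)$, $s\in[0,1]$, such that

- $\mathbf p_i(s)=\mathbf p$ for all $i\in\mathcal R$ and all $s$;
- $\mathbf p_i(0)=\mathbf p$ and $\mathbf p_i(1)=\pm\mathbf p$, so that every projection is restored;
- the leading eigenvalue of $M(s)$ is simple for all $s$.

Let $f(s)$ be the continuous unit leading eigenvector with $f(0)=\mathbf v$. Then $f_i(1)\mathbf p_i(1)=\sigma v_i\mathbf p$ for all $i$, with a common *sign* $\sigma=\pm1$. We call $\mathcal C$ *reversing* if it has a loop with $\sigma=-1$. The *reversal number* $r(\mathcal G)$ is the smallest size of a reversing coalition.

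**Theorem III.2** (The Phase Selects the Decision). *For every loop there are $u_1>u^*$ and $T_0$ with the following property. Let $u\in(u^*,u_1)$ and $T\ge T_0$. Then the solution of (2) with constraints $\mathbf p_i(\min\{t/T,1\})$ and $\mathbf Z(0)=\mathbf Z^*$ converges to $\sigma\mathbf Z^*$.*

*Proof.* Let $W=(\alpha I+\gamma A)\otimes I$, which has operator norm $d/u^*$. For any constraints,
$$\tfrac12\tfrac{d}{dt}\|\mathbf y\|^2=-d\|\mathbf Z\|^2+\mathbf Z^TS(uW\mathbf Z).$$
Since $|S(z)|<|z|$ for $z\ne0$, the right side is negative when $u=u^*$ and $\mathbf Z\ne0$. By compactness, any given ball about the origin is forward invariant for $u$ close to $u^*$. It then contains $\mathbf y^*$, by Proposition III.1. So for any $\varepsilon>0$ we can choose $u_1$, independently of $T$, such that along the solution
$$\dot{\mathbf y}=(u\alpha-d)\mathbf y+u\gamma M\mathbf y+\mathbf e,\qquad\|\mathbf e\|\le\varepsilon\|\mathbf y\|.\tag{3}$$

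Let $g>0$ be the smallest gap between the two largest eigenvalues of $M(s)$, and fix $0<\eta<\min_iv_i$. Write $\mathbf y=\xi f+\mathbf z$ with $\mathbf z\perp f$, and put $\Gamma=\eta^2\xi^2-\|\mathbf z\|^2$. At $t=0$ the left side of (3) vanishes, so $(d-u\alpha-u\gamma\lambda_2)\|\mathbf z\|\le\varepsilon\|\mathbf y\|$. Thus $\Gamma(0)>0$ if $\varepsilon$ and $u_1-u^*$ are small. Whenever $\Gamma=0$,
$$\tfrac12\dot\Gamma=(\eta^2\xi f-\mathbf z)^T\dot{\mathbf y}+(1+\eta^2)\xi\,\dot f^T\mathbf y\ge\big(\tfrac12u\gamma g\eta^2-\varepsilon-2\|\dot f\|\big)\|\mathbf y\|^2.$$
The solution never reaches the origin, so this is positive for small $\varepsilon$ and large $T$. Hence $\|\mathbf z\|<\eta\xi$ up to time $T$. Each $y_i(T)$ therefore has the sign of $f_i(1)$, so each $\mathbf p^T\mathbf Z_i(T)$ has sign $\sigma$. Proposition III.1 completes the proof. ∎

**Remark III.1.** The constants $u_1$ and $T_0$ depend on the graph and the loop. Opinions may become very small along the way, and we claim no robustness to noise. Our lower bounds on $r$ do not address fast changes of constraints or paths through a multiple leading eigenvalue.

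### B. Reversing coalitions

Fix $\mathbf q$ and $\mathbf q'$ so that $\mathbf p,\mathbf q,\mathbf q'$ are orthonormal.

**Theorem III.3** (Spectral Criterion). *(i) If $\lambda(\mathcal C)>\lambda(\mathcal R)$, then $\mathcal C$ is reversing. (ii) If $\lambda(\mathcal R)\ge\lambda_2$, the converse holds. (iii) A coalition with no internal edge is not reversing.*

*Proof.* (i) If $\mathcal R=\emptyset$, rotate all constraints together through $\pi$. Otherwise $\lambda(\mathcal C)>0$. Let $U$ be a top component of $\mathcal C$. For $i\in\mathcal C$ choose unit vectors $\mathbf q_i\perp\mathbf p$, equal to $\mathbf q$ on $U$, with $0<\mathbf q_i^T\mathbf q_j<1$ for distinct $i,j\in\mathcal C\setminus U$. Set $\mathbf p_i=\cos\theta\,\mathbf p+\sin\theta\,\mathbf q_i$ for $\theta\in[0,\pi]$.

Weights inside $\mathcal C$ stay positive, and weights between $\mathcal C$ and $\mathcal R$ equal $\cos\theta$. So for $\theta\ne\pi/2$ the leading eigenvalue is simple and $f$ has no zero entry. At $\theta=\pi/2$ it is attained only by the block $U$, so it is again simple. Thus $f$ stays positive on $U$ while $\mathbf p_i$ goes to $-\mathbf p$, and $\sigma=-1$.

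(ii) Extend $\mathbf p$ to an orthonormal basis, and let $x^j_i$ be the $j$th coordinate of $f_i\mathbf p_i$. Then $f^TMf=\sum_j(x^j)^TAx^j$, and $x^j$ is supported on $\mathcal C$ for $j>1$. Along a reversing loop, $x^1$ goes from $\mathbf v$ to $-\mathbf v$, so at some point $x^1\perp\mathbf v$. There $f^TMf\le\max\{\lambda_2,\lambda(\mathcal C)\}$. If $\lambda(\mathcal C)\le\lambda(\mathcal R)$, a nonnegative leading eigenvector of $A_{\mathcal R}$, extended by zero, maximizes the Rayleigh quotient of $M$. By simplicity it is a multiple of $f$, which contradicts $x^1\perp\mathbf v$.

(iii) After replacing some $\mathbf p_i$, $i\in\mathcal C$, by their negatives, $M$ is nonnegative. So the entries of $f$ on $\mathcal R$ never have opposite signs. They cannot all vanish: the leading eigenvalue would then be zero, and $\operatorname{tr}M=0$ would force $M=0$. Hence $\sum_{i\in\mathcal R}f_i$ never vanishes, and $\sigma=1$. ∎

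A coalition that fails the test in (i) can still succeed if it controls a cut. Each side then holds the decision while the other changes sign, as in the two-amplitude mechanism of [9].

**Lemma III.4** (Reversal Across a Cut). *Let $\mathcal V$ be partitioned into nonempty connected sets $V_1,V_2$ with $\lambda(V_1),\lambda(V_2)>\lambda(\mathcal R)$. If every edge between them has both ends in $\mathcal C$, then $\mathcal C$ is reversing.*

*Proof.* By Theorem III.3 we may assume $\lambda(\mathcal C)\le\lambda(\mathcal R)$. Give the members of $\mathcal C\cap V_1$ and $\mathcal C\cap V_2$ the respective constraints
$$\cos\theta_1\,\mathbf p+\sin\theta_1\,\mathbf q,\qquad\cos\theta_2\,\mathbf p-\sin\theta_2\,\mathbf q.\tag{4}$$
Move $(\theta_1,\theta_2)$ from the origin counterclockwise around the boundary of $[0,\pi/2-\varepsilon]^2$. Weights within each $V_j$ stay positive. The cut has weight $\cos(\theta_1+\theta_2)$, which vanishes only at $(\pi/2-\varepsilon,\varepsilon)$ and $(\varepsilon,\pi/2-\varepsilon)$. Elsewhere the leading eigenvalue is simple.

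At the first of these points, as $\varepsilon\to0$, the leading eigenvalue of block $V_2$ tends to $\lambda(V_2)$. That of block $V_1$ tends to at most $\lambda(\mathcal R)$. So for small $\varepsilon$ the leading eigenvalue is simple and $f$ is supported on $V_2$. At the second point the roles are exchanged. By continuity, the signs of $f$ on $(V_1,V_2)$ run through
$$(+,+),\ (0,+),\ (-,+),\ (-,0),\ (-,-).\qquad∎$$

**Theorem III.5** (General Bounds). *If $\mathcal G$ has maximum degree $\Delta$ and treewidth $w$, then*
$$2\le r(\mathcal G)\le\min\{\lfloor n/2\rfloor+1,\ (\Delta+1)(w+1)\}.$$

*Proof.* The lower bound follows from Theorem III.3(iii). Next, choose $\mathcal C$ to maximize $\lambda(\mathcal C)$ among sets of size $\lfloor n/2\rfloor+1$. If $\mathcal R\ne\emptyset$, adding a neighbor to a top component of $\mathcal R$ gives a set of size at most $|\mathcal C|$ whose eigenvalue exceeds $\lambda(\mathcal R)$. So Theorem III.3(i) applies.

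For the last bound, note that any two connected sets $U$ with $\lambda(U)>\lambda(\mathcal V\setminus U)$ intersect. Some set $X$ of at most $w+1$ nodes therefore meets all of them. Let $\mathcal C$ consist of $X$ and its neighbors. We may assume $\mathcal R\ne\emptyset$. Let $U$ be a top component of $\mathcal V\setminus X$. Since $U$ misses $X$, and every component of $\mathcal V\setminus X$ meets $\mathcal C$,
$$\lambda(\mathcal V\setminus U)\ge\lambda(U)>\lambda(\mathcal R).$$
Let $V_2$ be a top component of $\mathcal V\setminus U$. Its complement $V_1$ is connected and contains $U$. Every edge between $V_1$ and $V_2$ joins $U$ to $X$, so Lemma III.4 applies. ∎

**Corollary III.5.1** (Standard Graphs). *Stars have $r=2$, complete graphs have $r=\lfloor n/2\rfloor+1$, and rings with $n\ge4$ have $r\in\{3,4\}$. A tree has $r=2$ if, for some node $a$ minimizing $\lambda(\mathcal V\setminus\{a\})$, the set $\mathcal V\setminus\{a\}$ has only one top component.*

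*Proof.* For stars, apply Theorem III.3(i) to the hub and one leaf. For complete graphs, $\lambda_2=-1$, so parts (i) and (ii) give the exact value. On a ring, an adjacent pair has $\lambda(\mathcal R)=2\cos\frac{\pi}{n-1}\ge\max\{1,\lambda_2\}$, so no pair is reversing. Lemma III.4 applies to the four endpoints of two arcs of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$.

For the tree, let $U$ be the top component and let $b\in U$ be adjacent to $a$. Minimality gives $\lambda(\mathcal V\setminus\{b\})\ge\lambda(U)>\lambda(U\setminus\{b\})$, so $\lambda(\mathcal V\setminus U)\ge\lambda(U)$. Apply Lemma III.4 with $\mathcal C=\{a,b\}$. ∎

### C. Reversal on periodic lattices

Cutting $\mathbb T_L^D$ into two comparable parts takes on the order of $L^{D-1}$ nodes. Our main theorem shows that reversal needs far fewer.

**Theorem III.6** (Reversal Number of Lattices). *For fixed $D\ge3$ and large $L$,*
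$$r(\mathbb T_L^D)\asymp L^{D-2}(\log L)^{4/D}.$$
*For $D=2$ and large $L$,*
$$\frac{(\log L)^3}{\log\log L}\lesssim r(\mathbb T_L^2)\lesssim(\log L)^4.$$

In this subsection $x$ and $y$ denote nodes. The construction uses two cubes joined by a single edge. Scattered agents outside the cubes turn orthogonal to the group, which makes all other routes between the cubes negligible. The two ends of the edge then perform the loop.

*Proof of the upper bounds.* Put $\ell=\lfloor L/(\log L)^{2/D}\rfloor$ and $\kappa=128D\log L$. Let $a=e_1$ and $b=0$. The automorphism $\iota(x)=e_1-x$ exchanges them. Define
$$Q=\{1,\dots,\ell\}\times\{0,\dots,\ell-1\}^{D-1},\qquad Q'=\{x\in Q:x_1\ge2\},\qquad\mathcal W=Q\cup\iota Q.$$
The only edge between $Q$ and $\iota Q$ is $ab$. Let $\omega_x=\kappa/(|x|+\kappa)$ if $|x|\le4D\ell$, and $\omega_x=1/\ell$ otherwise. Then $1/\ell\le\omega_x\le1$.

*Step 1: the coalition.* We construct an $\iota$-invariant set $B$, disjoint from $\mathcal W$, such that
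$$\mathcal E(g)\ge42D\sum_{x\notin\mathcal W}\omega_x^2g_x^2\qquad\text{whenever }g=0\text{ on }B.\tag{5}$$
Fix a small constant $\varepsilon>0$. For $1\le\rho\le\ell$, cover the torus by cubes of side $\max\{1,\lfloor(\varepsilon\rho^2/\Lambda)^{1/D}\rfloor\}\le\rho$, with each node in at most $2^D$ cubes. If $g$ vanishes somewhere in such a cube, Lemma II.2(i) gives $\rho^{-2}\sum_\square g_x^2\lesssim\varepsilon\mathcal E_\square(g)$. This is trivial when the side is $1$.

Select all cubes for $\rho=\ell$. For each $j\ge0$ with $2^j\kappa\le4D\ell$, also select the cubes for $\rho=2^j$ that meet the shell $2^j\kappa\le|x|<2^{j+1}\kappa$. These reach at most into the adjacent shells, so each edge lies in $O(1)$ selected cubes. Let $B$ consist of

- one node outside $\mathcal W$ from each selected cube not contained in $\mathcal W$;
- all nodes outside $\mathcal W$ with $|x|<\kappa$;
- the images of these nodes under $\iota$.

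Every $x\notin\mathcal W\cup B$ lies in a selected cube that meets $B$ and has $\rho\le1/\omega_x$. Summing over cubes gives (5) for small $\varepsilon$. Moreover,
$$|B|\lesssim\kappa^D+\Lambda L^D\ell^{-2}+\Lambda\kappa^2\sum_j(2^j\kappa)^{D-2}.$$
This is $O(L^{D-2}(\log L)^{4/D})$ for $D\ge3$ and $O((\log L)^4)$ for $D=2$.

Take $\mathcal C=B\cup\{a,b\}$. By Theorem III.3 we may assume $\lambda(\mathcal C)\le\lambda(\mathcal R)$. We have
$$\lambda(\mathcal R)\ge\lambda(Q')\ge2D-10D/\ell^2.\tag{6}$$
By (5), a top component of $\mathcal R$ must meet $\mathcal W$, so it is adjacent to $a$ or $b$.

*Step 2: the loop.* Rotate the constraints on $B$ together from $\mathbf p$ to $\mathbf q'$. Then give $a$ and $b$ the constraints (4), and move $(\theta_1,\theta_2)$ around the boundary of $[0,\pi/3]^2$. Finally, undo the first rotation.

Before the first rotation ends, all weights are positive. At its end and along the square, $B$ is decoupled, and the leading eigenvalue satisfies $\lambda>\lambda(\mathcal R)\ge\lambda(B)$. At $(0,0)$ it is attained only by the component containing $a$ and $b$, so it is simple.

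On the square, a leading eigenvector vanishes on $B$ and satisfies
$$f_{\mathcal R}=(\lambda I-A_{\mathcal R})^{-1}(f_a\cos\theta_1\,\mathbf n_a+f_b\cos\theta_2\,\mathbf n_b),\tag{7}$$
where $\mathbf n_a,\mathbf n_b$ indicate the neighbors of $a,b$ in $\mathcal R$. If $\lambda$ is multiple, there are eigenvectors with $(f_a,f_b)=(1,0)$ and $(0,1)$. Rows $a$ and $b$ then give $\lambda=G\cos^2\theta_1=G\cos^2\theta_2$, where by symmetry
$$G=\mathbf n_a^T(\lambda I-A_{\mathcal R})^{-1}\mathbf n_a=\mathbf n_b^T(\lambda I-A_{\mathcal R})^{-1}\mathbf n_b.$$
So $\lambda$ is simple whenever $\theta_1\ne\theta_2$.

It now suffices to show that at $(\pi/3,\pi/3)$ no leading eigenvector is even under $\iota$. All of them are then odd, and (7) shows that $\lambda$ is simple. If $f(s)$ follows the first half of the square, then $-f(s)\circ\iota$, run backwards, continues it along the second half. Since $f$ is even at $(0,0)$, it returns as $-f$, and $\sigma=-1$.

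*Step 3: an even eigenvector is not too small at $a$.* Suppose $f$ is an even unit leading eigenvector at $(\pi/3,\pi/3)$. By (7) we may take $f\ge0$. Since $M_{ab}=-1/2$, row $a$ reads
$$\mathbf n_a^Tf_{\mathcal R}=(2\lambda+1)f_a.\tag{8}$$
Let $h$ be $f$ with its entries at $a$ and $b$ halved. Then $Ah=\lambda h$ on $\mathcal R$, and $Ah\ge\lambda h$ at $a$ and $b$. Put $E=2D-\lambda$, so that $0\le E\le10D/\ell^2$ by (6). Then $\mathcal E(h)\le E$, and (5) gives $\sum_{x\notin\mathcal W}f_x^2\le1/4$. Hence $\sum_Qf_x\ge1/2$. Since $f_x\le4Df_{x+e_1}$ on $Q\setminus Q'$, also $\sum_{Q'}f_x\gtrsim1$.

On $Q'$ we have $(A_{Q'}-2DI)f_{Q'}\le0$, and therefore $f_{Q'}\ge e^{t(A_{Q'}-2DI)}f_{Q'}$. This kernel is a product of kernels of paths with $m-1$ nodes, $m\in\{\ell,\ell+1\}$, whose entries are
$$\frac2m\sum_{k=1}^{m-1}e^{-4t\sin^2(\pi k/2m)}\sin\frac{\pi ki}m\sin\frac{\pi kj}m.$$
Take $t=9(\ell+1)^2$. Because $|\sin k\theta|\le k|\sin\theta|$, the terms with $k\ge2$ total less than half of the first in absolute value. So each entry is $\gtrsim\ell^{-3}$. The node $2e_1\in Q'$ is adjacent to $a$, and (8) yields
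$$f_a\gtrsim L^{-3D}.\tag{9}$$

*Step 4: decay outside the cubes.* Let $\delta^+_x$ and $\delta^-_x$ be the graph distances from $x$ to $Q$ and $\iota Q$, and let $\delta_x\le|x|$ be their minimum. Define
$$\psi_x=\min\Big\{\frac{\kappa\delta_x}{|x|+\kappa},\frac\kappa{16}\Big\},\qquad g_x=(e^{\psi_x}-1)h_x.$$
The function $\psi$ vanishes on $\mathcal W$ and is constant for $|x|\ge2D\ell$. On every edge, $|\psi_x-\psi_y|\le2\min\{\omega_x,\omega_y\}$, which gives $(e^{\psi_x}-e^{\psi_y})^2\le8\omega_x\omega_ye^{\psi_x+\psi_y}$. Since $g$ is supported where $Ah=\lambda h$,
$$\mathcal E(g)=E\|g\|^2+\sum_{\text{edges }xy}(e^{\psi_x}-e^{\psi_y})^2h_xh_y\le10D\sum_x\omega_x^2g_x^2+8D\sum_x\omega_x^2(g_x+h_x)^2.$$
The right side is at most $26D\sum_x\omega_x^2g_x^2+16D$. By (5), $\sum_x\omega_x^2g_x^2\le1$. Thus
$$f_x\le2\ell e^{-\kappa/16}\le L^{1-8D}\qquad\text{whenever }\psi_x=\kappa/16.\tag{10}$$

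*Step 5: a better test vector.* Let $\tilde f$ be $f$ negated on $\{\delta^+>\delta^-\}$. Since $\ell\le L/4$, a coordinatewise check gives $\delta_x^++\delta_x^-\ge|x|/2$. At an endpoint of an edge of this cut, $|\delta_x^+-\delta_x^-|\le2$, so $\delta_x\ge|x|/4-1$. If $|x|\ge\kappa$, then (10) applies. A cut edge with both ends in $\{|x|<\kappa\}$ either meets $B$ or equals $ab$. Therefore
$$\tilde f^TM\tilde f-f^TMf=-4\sum_{\text{cut edges }xy}M_{xy}f_xf_y\ge2f_a^2-4DL^{1-7D}.$$
By (9) this is positive for large $L$, which contradicts the maximality of $\lambda$. ∎

The lower bound must cover every possible arrangement of negative weights. The next lemma supplies the required substitute for positivity.

**Lemma III.7** (Sublinear Negative Mass). *There are an integer $J\ge8$ and $\beta\in(0,1)$, depending only on $D$, with the following property. Let $M$ be a symmetric matrix on $\mathbb T_L^D$ with $|M|\le A$, equal to $A$ outside the rows and columns of at most $k$ nodes. Put $K_t=e^{t(M-2DI)}$. Then for every $t\in\{1,J,J^2,\dots\}$ with $t\le L^2$,*
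$$\sum_{x,y}K_t^-(x,y)\lesssim k\,t^{1-\beta}.$$

*Proof.* The matrix $K_t$ is positive definite, and $|K_t|\le H_t$. For a constant $\eta\in(0,1)$ to be chosen, set
$$\nu(t)=\sum_{x,y}K_t^-(x,y)\big(1+\eta\varrho(x,y)^2/t\big).$$
The entries of $A-M$ are nonnegative and sum to at most $8Dk$. Duhamel's formula gives $K_1^-\le H_1-K_1\le\int_0^1H_s(A-M)H_{1-s}\,ds$. With (1), this yields $\nu(1)\lesssim k$.

Let $J$ be a multiple of $8$, let $t\ge1$, and let $T=Jt\le L^2$. Write $\mathcal N$ for the set of pairs where $K_T<0$. The identity
$$K_T=(K_t^+)^J-\sum_{j=0}^{J-1}(K_t^+)^jK_t^-K_{(J-1-j)t}$$
implies
$$K_T^-(x,y)\le\mathbf 1_{\mathcal N}(x,y)\sum_{j=0}^{J-1}\sum_{a,b}H_{jt}(x,a)\,K_t^-(a,b)\,|K_{(J-1-j)t}(b,y)|.\tag{11}$$

We claim that there is $\delta\in(0,\frac12]$, depending only on $D$, such that for all nodes $a,b$, all $s\in[T/8,T/4]$ and all $s'\in[3T/4,T]$,
$$\Theta:=\sum_{(x,y)\in\mathcal N}H_s(x,a)|K_{s'}(b,y)|\le1-\delta+\varrho(a,b)^2/T.\tag{12}$$
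Since $\Theta\le1$, we may assume $\varrho(a,b)\le\sqrt T$. Put $\phi=K_{s'-T/2}(b,\cdot)$ and $\chi=H_{s'-T/2}(b,\cdot)$, and let $m=\sum_{(x,y)\notin\mathcal N}\chi_x\chi_y$. Positive definiteness gives $\chi^TK_T^-\chi\le\chi^TK_T^+\chi$. Hence
$$\|K_{s'}(b,\cdot)\|^2=\phi^TK_T\phi\le\chi^T|K_T|\chi\le2\chi^TK_T^+\chi\lesssim T^{-D/2}m.$$
By (1), the mass of $|K_{s'}(b,\cdot)|$ beyond distance $\sqrt{8DT}$ from $b$ is at most $1/4$. Cauchy–Schwarz on the remaining ball gives $\Theta\le1/4+O(\sqrt m)$. So $\Theta\le1/2$ if $m\le m_0$, for some constant $m_0>0$.

Suppose instead that $m>m_0$. By (1), the pairs outside $\mathcal N$ with both nodes within $\sqrt{8DT/m_0}$ of $b$ contribute at least $m_0/2$ to $m$. By Lemma II.1 there are $\gtrsim T^D$ such pairs, and each has $H_s(x,a)H_{s'}(b,y)\gtrsim T^{-D}$. These products sum to $1$ over all pairs, so $\Theta\le1-\delta$. This proves (12).

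In (11), apply (12) to the indices $J/8\le j<J/4$, and bound the corresponding sum by $1$ for the other indices. Use (1) twice for the term $\eta\varrho(x,y)^2/T$. The result is
$$\nu(Jt)\le\sum_{a,b}K_t^-(a,b)\Big[J\Big(1-\frac\delta8+2D\eta\Big)+(1+\eta)\frac{\varrho(a,b)^2}t\Big].$$
Choose $\eta=\delta/(32D)$, and then $J$ with $J(1-\delta/16)\eta\ge1+\eta$. Then $\nu(Jt)\le J(1-\delta/16)\nu(t)$. Define $\beta$ by $J^{-\beta}=1-\delta/16$ and iterate. ∎

*Proof of the lower bounds in Theorem III.6.* Let $\mathcal C$ be reversing and put $k=\max\{|\mathcal C|,L^{D-2}\}$. We may assume $k\le L^{D-2}(\log L)^4$. Now set $\ell=(n/k)^{1/2}$, so that $L/(\log L)^2\le\ell\le L$.

*Step 1: two large sets of opposite sign.* The vector $f$ starts at the constant vector $\mathbf v$ and ends at $-\mathbf v$ on $\mathcal R$, and $|\mathcal R|>n/2$. So $\|f^+\|=\|f^-\|$ at some point of the loop. Fix this point and rescale so that $\max_x|f_x|=1$. Write the leading eigenvalue as $2D-E$. Testing $M$ with the indicator of $\mathcal R$ gives $0\le E\le4D/\ell^2$. It follows that
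$$\mathcal E(f)=E\|f\|^2-f^T(A-M)f\lesssim k.$$
From $f=e^{E\ell^2}K_{\ell^2}f$, Cauchy–Schwarz and Lemma II.1, we get $\|f\|^2\gtrsim\ell^D$.

Let $\tau$ be the largest power of $J$ not exceeding $L$, and put $\varepsilon=\tau^{-\beta/8}$. Since $\varepsilon n=o(\ell^D)$,
$$|\{f\le0\}|\gtrsim\ell^D,\qquad|\{f\ge\sqrt\varepsilon\}|\gtrsim\ell^D.\tag{13}$$

*Step 2: the positive part of the kernel.* Write $K=K_\tau$, and note that $0\preceq I-K\preceq I$ and $I-K\preceq\tau(2DI-M)$. For any $\zeta$ vanishing on $\mathcal C$,
$$n-\sum_{x,y}K^+(x,y)\le\mathbf 1^T(I-K)\mathbf 1\le2\tau\mathcal E(\zeta)+2\|\mathbf 1-\zeta\|^2.$$
For $D\ge3$, let $\zeta$ be the indicator of $\mathcal R$. For $D=2$, take
$$\zeta_x=\min\Big\{1,\frac{\log(1+\operatorname{dist}(x,\mathcal C))}{\log(1+\tau^{1/4})}\Big\},$$
for which $\mathcal E(\zeta)\lesssim k/\log L$ and $\|\mathbf 1-\zeta\|^2\lesssim k\sqrt\tau$. In both cases,
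$$\sum_{x,y}(H_\tau-K^+)(x,y)=n-\sum_{x,y}K^+(x,y)\lesssim k\tau/\Lambda.\tag{14}$$
Since $K^+\le H_\tau$ and $k\sqrt\tau=o(\ell^{D-1})$, Lemma II.2(ii) and (14) give
$$\sum_{x\in\Omega,\,y\notin\Omega}K^+(x,y)\gtrsim\sqrt\tau\,|\Omega|^{1-1/D}\qquad\text{for }\ell^D\lesssim|\Omega|\le n/2.\tag{15}$$

*Step 3: a logarithmic energy bound.* Let $\mu=e^{-E\tau}\le1$. The matrix $\mu I-K$ is positive semidefinite and annihilates $f=f^+-f^-$. By Lemma III.7,
$$(f^+)^T(\mu I-K)f^+=-(f^+)^TKf^-\lesssim k\tau^{1-\beta}.$$
Put $g_x=f_x^++\varepsilon$ and $\phi_x=1/g_x$. Then
$$\phi^T(\mu I-K)\phi\le\tau\big(\mathcal E(\phi)+\phi^T(A-M)\phi\big)\lesssim k\tau\varepsilon^{-4}.$$
Cauchy–Schwarz for this semidefinite form gives $|\phi^T(\mu I-K)f^+|\lesssim k\tau^{1-\beta/4}$. Also $\phi^TK^-f^+\lesssim k\tau^{1-\beta}/\varepsilon$, and $K^+\mathbf 1\le\mathbf 1$. Together these yield
$$\phi^TK^+g\le\phi^Tg+O(k\tau^{1-\beta/4})=n+O(k\tau^{1-\beta/4}).$$
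Let $F=\log g$. By symmetry the left side equals $\sum_{x,y}K^+(x,y)\cosh(F_x-F_y)$. Using $\cosh z\ge1+z^2/2$ and (14), we obtain
$$\mathcal D(F):=\sum_{x,y}K^+(x,y)(F_x-F_y)^2\lesssim k\tau/\Lambda.\tag{16}$$

*Step 4: comparison with capacity.* We use the standard passage from isoperimetry to capacity [16]. Consider levels $z\in(\log\varepsilon,\frac12\log\varepsilon)$, an interval of length $\asymp\log L$. By (13), both $\{F>z\}$ and its complement have at least $m_*\asymp\ell^D$ nodes.

Divide the levels into intervals $Y$ according to which side is smaller and which range $[m,2m)$, $m=2^jm_*$, contains its size. Each $m$ occurs at most twice. Let $F^Y$ be $F$ truncated to the closure of $Y$, so that $\sum_Y\mathcal D(F^Y)\le\mathcal D(F)$. Within one interval the smaller sides are nested, so their union $U_Y$ has fewer than $2m$ nodes. Integrating (15) over $Y$ gives
$$|Y|\sqrt\tau\,m^{1-1/D}\lesssim\sum_{x\in U_Y}\sum_yK^+(x,y)|F^Y_x-F^Y_y|\le\big(2m\,\mathcal D(F^Y)\big)^{1/2}.$$
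Summing the lengths $|Y|$ and applying Cauchy–Schwarz and (16),
$$(\log L)^2\lesssim\frac k\Lambda\sum_{j\ge0:\ 2^jm_*\le n}(2^jm_*)^{2/D-1}.$$

For $D\ge3$ the sum is $O(\ell^{2-D})$. Substituting $\ell^2=L^D/k$ gives $k\gtrsim L^{D-2}(\log L)^{4/D}$. For $D=2$ the sum is $O(\log\log L)$, which gives $k\gtrsim(\log L)^3/\log\log L$. In both cases $k>L^{D-2}$ for large $L$, so $k=|\mathcal C|$. ∎

**Remark III.2.** For $D\ge3$, the exponent $4/D$ balances two costs that appear in both halves of the proof. Confining the leading mode to regions of side $\ell$ costs $L^D/\ell^2$ agents. Insulating two such regions until a negative link dominates their coupling costs $\ell^{D-2}(\log L)^2$ agents.

## IV. Example

Consider the path $1-2-3-4$. Agents 2 and 3 use the constraints (4) and go around $[0,\pi/3]^2$. Agent 2 turns, agent 3 turns the other way, agent 2 turns back, and agent 3 turns back. For edge weights $(w_1,w_2,w_3)$, the leading eigenvalue is the largest root of $\lambda^4-(w_1^2+w_2^2+w_3^2)\lambda^2+w_1^2w_3^2$. The table lists the continued eigenvector at the corners.

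| $(\theta_1,\theta_2)$ | Edge weights | $\lambda$ | $f$ |
|---|---|---|---|
| $(0,0)$ | $(1,1,1)$ | $1.62$ | $(0.37,0.60,0.60,0.37)$ |
| $(\pi/3,0)$ | $(\frac12,\frac12,1)$ | $1.14$ | $(0.16,0.37,0.69,0.60)$ |
| $(\pi/3,\pi/3)$ | $(\frac12,-\frac12,\frac12)$ | $0.81$ | $(-0.37,-0.60,0.60,0.37)$ |
| $(0,\pi/3)$ | $(1,\frac12,\frac12)$ | $1.14$ | $(-0.60,-0.69,-0.37,-0.16)$ |
| $(0,0)$ | $(1,1,1)$ | $1.62$ | $(-0.37,-0.60,-0.60,-0.37)$ |

The middle weight vanishes at $(\pi/3,\pi/6)$ and $(\pi/6,\pi/3)$. There the two blocks have leading eigenvalues $1/2$ and $\sqrt3/2$, so the leading eigenvalue stays simple. By Theorem III.2, a slow traversal near threshold reverses all four opinions. No constraint moves more than $60^\circ$, and each agent retraces its own path. If the agents turn back in the opposite order, the loop retraces itself and the original decision is restored.

## V. Conclusion

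We showed that, near the decision threshold, projection-constrained NOD records the geometric phase of a slow constraint loop along which the leading eigenvalue is simple. Reversing a decision in this way takes a strict majority on complete graphs, boundedly many agents when degree and treewidth are bounded, and order $L^{D-2}(\log L)^{4/D}$ agents on periodic lattices of fixed dimension $D\ge3$. In two dimensions our bounds differ by a factor of $\log L\,\log\log L$, and the exact order remains open. It also remains open how the required coalition changes under noise and at attention levels far above threshold.
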